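\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\def\bR{{\mathbf R}}\def\bE{{\mathbf E}}
\def\cX{{\cal X}}\def\cA{{\cal A}}\def\cN{{\cal N}}\def\SG{{\cal SG}}
\def\Prob{{\rm Prob}}\def\Risk{{\rm Risk}}\def\RiskOpt{{\rm RiskOpt}}
\def\Price{{\rm Price}}\def\Id{{\rm Id}}
\def\qed{\hfill$\square$\par\medskip}
\def\proof{\noindent{\bf Proof. }}

\begin{document}
\title{On the number of contrasts needed for signal recovery\\ under sparse outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider recovery of a linear image of a signal $x$ from the observation
$\omega=Ax+\nu+\xi\in\bR^m$. Here $x$ belongs to a convex compact subset of $\bR^p$ containing the
origin, $\nu$ has at most $s$ nonzero entries, and $\xi$ is random noise. The polyhedral estimates
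designed for this problem by Bekri, Juditsky and Nemirovski access $\omega$ only through linear
forms fixed in advance, the {\em contrasts}. We ask how far their number can be reduced.
Without outliers $p$ contrasts suffice, and without noise $p+2s$ suffice. Suppose that both are
present, and that the risk, at a fixed confidence level, is the worst case over sub-Gaussian noises
with a given parameter. We show that keeping the minimax risk within a constant factor for all
designs then takes a number of contrasts of exact order $ps^2\ln(es)$. More precisely, with
$I\geq32ps$ contrasts the worst-case loss factor is of order $1+s\sqrt{p\ln(I/(ps))/I}$.
The lower bound holds already for a single linear form on a Euclidean ball. The upper bound is an
existence result and does not depend on $m$ or on the conditioning of $A$.
For Gaussian noise, order $ps^2$ contrasts are necessary, and order $ps^2\ln m$ suffice if the
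estimate may be randomized and the failure probability doubled.
\end{abstract}

\section{Situation and goals}
\subsection{Introduction}
Suppose that we want to recover a linear image $Bx$ of a signal $x\in\cX\subset\bR^p$ from the
observation
\begin{equation}\label{obs}
\omega=Ax+\nu+\xi\in\bR^m,
\end{equation}
where $\xi$ is sub-Gaussian noise and $\nu$ is a deterministic vector of at most $s$ outliers of
arbitrary magnitude. Bekri, Juditsky and Nemirovski \cite[Section 3]{BJN} treat this problem with
{\em polyhedral estimates} \cite{JN}.\footnote{They allow for a nuisance $N\nu$ with a general
matrix $N$. Model (\ref{obs}) is the case $N=\Id$, used in their numerical illustration. General
$N$ is discussed in Section \ref{other}.} One selects a {\em contrast matrix} $G$, computes
$G^T\omega$, and looks for a signal and a nuisance that explain these numbers. For model
(\ref{obs}), the design of \cite[Section 3.2]{BJN} uses $3m$ contrasts, however small $p$ and $s$
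are. It is natural to ask how many are really needed.

With only one of the two perturbations, few are needed. When $\nu=0$, nothing is lost by projecting
$\omega$ onto the range of $A$, which takes $p$ contrasts. When $\xi=0$, differences of possible
observations lie in finitely many subspaces of dimension at most $p+2s$, so that $p+2s$ generic
contrasts determine $\omega$. One might expect a similar count in the mixed case.

We show that the count is much larger. Let $\Price(p,s,I)$ be the worst-case, over all problems,
factor by which the minimax risk grows when the estimate may use only $I$ contrasts. The contrasts
are chosen in the best way for the problem and may be processed in any way. For a fixed confidence
level, with the risk taken uniformly over sub-Gaussian noises, Theorem \ref{main} states that
\begin{equation}\label{law}
\Price(p,s,I)\asymp1+s\sqrt{\frac pI\ln\frac I{ps}},\qquad I\geq32ps.
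\end{equation}
In particular, {\em a bounded price takes order $ps^2\ln(es)$ contrasts.} The example behind the
lower bound has $m\asymp ps^2\ln(es)$. In that example, for large $s$, order $m$ contrasts, as in
\cite{BJN}, cannot be avoided. The upper bound shows that the count stops growing with $m$ beyond
this point. We should stress that the estimate attaining the upper bound is not polyhedral, and we
do not claim that it, or its contrast matrix, is efficiently computable.

The closest earlier results known to us concern the median of means \cite{NY} and its versions for
distributed data \cite{Minsker,Yin}. For a scalar Gaussian location, the median of $k\geq4s$ block
means has error of order $\sigma(1+s/\sqrt k)/\sqrt m$, which explains the factor $s^2$ when $p=1$.
Our upper bound extends this idea to an arbitrary fixed design, whose rows need not admit any
partition into comparable blocks. Our lower bound shows that no linear measurements do better, and
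that the cost multiplies with $p$ even when only one number is estimated. Sketches for robust
regression with a number of rows polynomial in $p\ln m$ are also known \cite{CWW}. They approximate
the value of a fitting criterion, which is a different requirement: even without outliers, a random
sketch that preserves the least squares criterion can lose most of the statistical accuracy
\cite{PW}. We are not aware of earlier bounds on the number of linear measurements that preserve
the minimax risk in (\ref{obs}) for every design. The sources of our tools are given where the
tools are used.

\paragraph{Organization of the paper.} Section \ref{problem} defines the price, and Section
\ref{subg} collects facts about the noise. The two halves of (\ref{law}) are proved in Sections
\ref{lower} and \ref{upper}. Section \ref{gauss} treats Gaussian noise. Section \ref{other} shows
that the upper bound has no analogue for two other nuisances considered in \cite{BJN}. Appendix
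\ref{app} proves the sparsification result behind the lower bound.

\subsection{The problem}\label{problem}
\begin{quote}
We are given matrices $A\in\bR^{m\times p}$ and $B\in\bR^{q\times p}$, a convex compact set
$\cX\subset\bR^p$ containing $0$, a norm $\|\cdot\|$ on $\bR^q$, an integer $s\geq1$, and
$\sigma\geq0$. We observe (\ref{obs}) with unknown $x\in\cX$ and unknown $s$-sparse $\nu$, and want
to recover $Bx$.
\end{quote}
\paragraph{Observation noise assumption.} As in \cite{BJN}, the distribution of $\xi$ belongs to
the family $\SG(\sigma)$ defined by
\[
\bE\,e^{h^T\xi}\leq e^{\sigma^2\|h\|_2^2/2}\quad\forall h\in\bR^m.
\]
The entries of $\xi$ need not be independent, and $\xi\equiv0$ is allowed. We fix
$\epsilon\in(0,1/4]$ and define the risk of a Borel estimate $\widehat w$ as
\[
\Risk_\epsilon[\widehat w]=\inf\big\{\rho:\ \Prob\{\|\widehat w(\omega)-Bx\|>\rho\}\leq\epsilon\ \
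\forall(x\in\cX,\ \hbox{$s$-sparse }\nu,\ \xi\sim\SG(\sigma))\big\}.
\]
The risk bounds of \cite{BJN} are uniform over $\SG(\sigma)$, so they are bounds on this quantity.

Let $\RiskOpt$ be the infimum of the risk over all estimates. Let $\RiskOpt_I$ be its infimum over
the estimates {\em with $I$ contrasts}, that is, those of the form $f(G^T\omega)$ with deterministic
$G\in\bR^{m\times I}$ and Borel $f$. Both $G$ and $f$ may depend on all the data of the problem.
We define $\Price(p,s,I)\in[1,\infty]$ as the smallest factor $\kappa$ such that
\[
\RiskOpt_I\leq\kappa\,\RiskOpt\quad\hbox{for all }m,\,q,\,A,\,B,\,\cX,\,\|\cdot\|,\,\sigma.
\]
\paragraph{Notation.} We denote by $c,C$ positive absolute constants which may change from line to
line; $c_\epsilon,C_\epsilon$ may also depend on $\epsilon$. The spectral norm is
$\|\cdot\|_{2,2}$, and $e_i$ are the standard basis vectors.

\subsection{Sub-Gaussian vectors}\label{subg}
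For a random vector or scalar $\eta$, not necessarily centered, put
\[
\|\eta\|_\psi=\inf\big\{K>0:\ \bE\exp\{(h^T\eta)^2/K^2\}\leq2\ \hbox{ whenever }\|h\|_2\leq1\big\}.
\]
This is a norm, $\|Q\eta\|_\psi\leq\|Q\|_{2,2}\|\eta\|_\psi$, and $\|\xi\|_\psi\leq C\sigma$ for
$\xi\sim\SG(\sigma)$. By Jensen's inequality, conditioning on an event of probability at least
$1/2$ increases the norm by at most the factor $\sqrt2$. We use two standard inequalities for
scalar variables (\cite[Lemma 2.2.2]{VW}, \cite[Proposition 2.6.1]{V}):
\begin{align}
\big\|\max_{i\leq M}|\eta_i|\big\|_\psi&\leq C\sqrt{\ln(2M)}\,\max_i\|\eta_i\|_\psi,\label{max}\\
\big\|\textstyle\sum_i\eta_i\big\|_\psi^2&\leq C\textstyle\sum_i\|\eta_i\|_\psi^2
\quad\hbox{for independent centered }\eta_i.\label{sum}
\end{align}
Both halves of (\ref{law}) use the following observation: an estimate that tolerates every noise in
$\SG(\sigma)$ also tolerates non-centered noise of comparable size.

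\begin{proposition}\label{tolerate}
Let $\cA\subset\bR^m$ be a Borel set with $\Prob\{\xi\notin\cA\}\leq\epsilon$ for all
$\xi\sim\SG(\sigma)$. Then $\Prob\{\eta\notin\cA\}\leq\epsilon$ whenever
$\|\eta\|_\psi\leq\sigma/2$.
\end{proposition}
\proof The case $\sigma=0$ is trivial. Let $K=\sigma/2>0$, and suppose that
$\beta=\Prob\{\eta\notin\cA\}>\epsilon$. Reweight the distribution of $\eta$, with density at most
$2$, so that the complement of $\cA$ gets probability $\min[2\beta,1]$. Multiply the resulting
vector by an independent random sign and call the product $\xi$. Then
$\Prob\{\xi\notin\cA\}\geq\min[\beta,1/2]>\epsilon$.

For a unit vector $h$, the variable $Z=h^T\xi$ is symmetric and $\bE e^{Z^2/K^2}\leq4$, so that
$\bE Z^{2l}\leq3\,l!\,K^{2l}$ for $l\geq1$. Since $(2l)!\geq2^l(l!)^2$,
\[
\bE e^{uZ}\leq1+3\sum_{l\geq1}\frac{(u^2K^2/2)^l}{l!}\leq e^{3u^2K^2/2}\leq e^{u^2\sigma^2/2}.
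\]
Thus $\xi\sim\SG(\sigma)$, a contradiction. \qed

\section{Lower bound}\label{lower}
\subsection{The example}\label{example}
Let $s\geq3$, and put
\[
s'=\lfloor s/3\rfloor,\quad r=2(s-s'),\quad n=\lceil s^2\ln(es)\rceil,\quad
\Delta=\sqrt{2\ln(4pr/\epsilon)},\quad\Lambda=2p\Delta\sqrt n.
\]
The matrix $A$ consists of $p$ blocks. Block $j$ has $r$ {\em strong} rows equal to $\Lambda e_j^T$
and $n$ {\em weak} rows equal to $e_j^T$, so that $m=p(r+n)$. We take $\sigma=1$,
$\cX=\{x:\|x\|_2\leq1\}$ and $Bx=x_1+\dots+x_p$, and measure the error by its absolute value.

The strong rows give almost exact values of all but three coordinates of $x$. The weak rows matter
only in the remaining blocks, but the contrasts have to be chosen before it is known which blocks
these are.

\paragraph{A.} We start with the situation where all observations are available.
\begin{proposition}\label{full}
In the example, $\RiskOpt\leq C\sqrt{\ln(1/\epsilon)/n}$.
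\end{proposition}
\proof Call block $j$ {\em settled} if, for some $z$, more than $s$ of its strong observations are
within $\Delta$ of $\Lambda z$. In this case let $\widehat x_j$ be the smallest such $z$. Otherwise,
let $\widehat x_j$ be the mean of the weak observations of the block after the $s$ largest and the
$s$ smallest are removed. The estimate is $\sum_j\widehat x_j$.

With probability at least $1-\epsilon/2$, the noise in every strong row is at most $\Delta$ in
magnitude. Suppose that this is so. Among more than $s$ observations at least one is free of
outliers, hence $|\widehat x_j-x_j|\leq2\Delta/\Lambda$ in a settled block. Together, the settled
blocks contribute at most $1/\sqrt n$ to the error.

An unsettled block has at least $r-s\geq s/3$ outliers in its strong rows. There are at most three
blocks with this many outliers, and they are determined by $\nu$. Changing $s$ entries of a sample
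moves each order statistic by at most $s$ places. Therefore the error of the trimmed mean is at
most
\[
\frac{|\sum_i\xi_i|+2s\max_i|\xi_i|}{n-2s},
\]
where $i$ runs over the weak rows of the block. With probability at least $1-\epsilon/2$, in all
three blocks $|\sum_i\xi_i|\leq\sqrt{2n\ln(24/\epsilon)}$ and
$\max_i|\xi_i|\leq\sqrt{2\ln(24n/\epsilon)}$. It remains to note that $n-2s\geq n/2$ and
$s^2\ln n\leq Cn$. \qed

\paragraph{B.} Now consider an estimate with $I$ contrasts, and let $k=\lceil I/p\rceil$. Only the
range of $G$ matters, so we may assume that $G$ has at most $I$ columns and that they are
orthonormal. The squared norms of its rows sum to at most $I$. Hence there is a block $j$ such that
the rows $h_1^T,\dots,h_n^T$ of $G$ indexed by the weak rows of this block satisfy
\begin{equation}\label{rows}
\sum_{i=1}^nh_ih_i^T\preceq\Id,\qquad\sum_{i=1}^n\|h_i\|_2^2\leq k.
\end{equation}
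For $\theta\in(0,1]$ let $x^0=0$ and $x^1=\theta e_j$. Let $\nu^0$ equal $\Lambda\theta$ on the
first $r/2$ strong rows of block $j$, and let $\nu^1$ equal $-\Lambda\theta$ on the other $r/2$;
all remaining entries are zero. The vectors $y^\chi=Ax^\chi+\nu^\chi$, $\chi=0,1$, differ only in
the weak rows of block $j$, and
\begin{equation}\label{diff}
G^T(y^1-y^0)=\theta\sum_{i=1}^nh_i.
\end{equation}
Each $\nu^\chi$ has $s-s'$ nonzero entries. We will use the other $s'$ outliers to conceal the
difference (\ref{diff}).

\subsection{Bounding the risk from below}
The following result, proved in Appendix \ref{app}, says that the sum in (\ref{diff}) is a
combination of $s'$ of its terms, up to a small sub-Gaussian error.
\begin{proposition}\label{sparse}
Let $k\geq s'\geq1$ be integers, and let $h_1,\dots,h_n$ satisfy (\ref{rows}). There is a random
vector $a\in\bR^n$, taking finitely many values, all of them $s'$-sparse, such that
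\[
\Big\|\sum_i(1-a_i)h_i\Big\|_\psi\leq K:=\frac C{s'}\sqrt{\frac{nk}{\ln(ek/s')}}.
\]
\end{proposition}

\begin{theorem}\label{low}
In the example, for every $I\geq ps$,
\[
\RiskOpt_I\geq\frac{cs}{\sqrt n}\sqrt{\frac pI\ln\frac{eI}{ps}}.
\]
\end{theorem}
\proof Let $\widehat w=f(G^T\omega)$ have risk $R<\infty$. Apply the construction of {\bf B} and
Proposition \ref{sparse}, and put
\[
\theta=\min[1,(2K)^{-1}],\qquad\eta=\theta\,G\sum_i(1-a_i)h_i,
\]
so that $\|\eta\|_\psi\leq1/2$. Since $Bx^0=0$, the set
$\cA=\{z:|\widehat w(y^0+z)|\leq R\}$ satisfies the premise of Proposition \ref{tolerate}. Hence
$|\widehat w(y^0+\eta)|\leq R$ for some realization of $a$.

Regard this $a$ as a vector in $\bR^m$ supported on the weak rows of block $j$. By (\ref{diff}),
$G^T(y^0+\eta)=G^T(y^1-\theta a)$, so the estimate takes the same value at $y^0+\eta$ and at
$y^1-\theta a$. The latter vector is the observation of $x^1$ with the $s$-sparse nuisance
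$\nu^1-\theta a$ and zero noise. Therefore this value is also within $R$ of $Bx^1=\theta$, and
$R\geq\theta/2$.

Finally, $K^{-1}\leq C\sqrt{s'/n}\leq C$, whence $\theta\geq c/K$. The claim follows from
$s/5\leq s'\leq s$ and $I/p\leq k\leq2I/p$. \qed

\section{Upper bound}\label{upper}
We now return to the general problem of Section \ref{problem} and fix an integer $k\geq16s$.

\subsection{Synthesis of the contrast matrix}\label{synth}
We use two known results. The {\em leverage scores} of a matrix are the diagonal entries of the
orthogonal projector onto its range.
\begin{quote}
{\em Reweighting} \cite[Theorem 2]{CLM}. For every $A\in\bR^{m\times p}$ and $\tau>0$ there is a
diagonal matrix $W$ with diagonal entries in $[0,1]$, at most $p/\tau$ of them different from $1$,
such that all leverage scores of $WA$ are at most $\tau$.

{\em Partition} (the solution of the Kadison--Singer problem, \cite[Corollary 1.5]{MSS}). If
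$\sum_{i=1}^mu_iu_i^T=\Id$ and $\|u_i\|_2^2\leq\tau$ for all $i$, then $\{1,\dots,m\}$ can be split
into $k$ groups $J_1,\dots,J_k$ with
$\sum_{i\in J_j}u_iu_i^T\preceq(k^{-1/2}+\tau^{1/2})^2\,\Id$ for all $j$.
\end{quote}
\paragraph{C.} Take $\tau=1/k$ in the first result, and let $T=\{i:W_{ii}\neq1\}$, so that
$|T|\leq pk$. Let the columns of $U$ form an orthonormal basis of the range of $WA$, and apply the
second result to the rows of $U$. (If $WA=0$, all terms involving $U$ below are zero.) Denote by
$P$ and $\Pi_j$ the coordinate projectors onto $T$ and $J_j$. Then
\begin{equation}\label{groups}
\Sigma_j:=U^T\Pi_jU\preceq\frac4k\,\Id,\qquad\sum_j\Sigma_j=\Id.
\end{equation}
Our contrasts are
\begin{equation}\label{contrasts}
\omega_i\ \ (i\in T),\qquad U^T\Pi_jW\omega\ \ (j=1,\dots,k).
\end{equation}
These are at most $2pk$ linear forms, and they depend only on $A$ and $k$.

\paragraph{D.} We next build substitutes for $\omega$ out of (\ref{contrasts}). For
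$S\subset\{1,\dots,k\}$ with $|S|\leq2s$, let $\Pi_S=\sum_{j\in S}\Pi_j$ and
$\Sigma_S=\sum_{j\in S}\Sigma_j\preceq(8s/k)\Id\preceq\frac12\Id$. Put
\[
E_S=(\Id-\Sigma_S)^{-1}U^T(\Id-\Pi_S),\qquad\Phi_S=P+(\Id-P)UE_SW.
\]
The vector $\Phi_S\omega$ is a function of (\ref{contrasts}). It keeps the observations in $T$, and
replaces the others by their weighted least squares fit from the groups outside $S$.

We have $E_SU=\Id$, hence $UE_SWA=WA$. Also $(\Id-P)W=\Id-P$. Consequently,
\begin{equation}\label{mean}
\Phi_SA=A,\qquad\hbox{and}\qquad\Phi_S\nu=P\nu\ \hbox{ whenever }\ \Pi_S\nu=\nu.
\end{equation}
Further,
\[
(E_S-U^T)(E_S-U^T)^T=E_SE_S^T-\Id=(\Id-\Sigma_S)^{-1}-\Id\preceq2\Sigma_S.
\]
Since $E_\emptyset=U^T$, we get
\begin{equation}\label{norms}
\|\Phi_\emptyset\|_{2,2}\leq\sqrt2,\qquad\|\Phi_S-\Phi_\emptyset\|_{2,2}\leq4\sqrt{s/k}.
\end{equation}

\subsection{Estimate construction and risk analysis}
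Let $\widehat w$ be any estimate, and let
\[
\kappa=C_0\Big(1+s\sqrt{k^{-1}\ln(k/s)}\Big),
\]
where $C_0\geq1$ is a sufficiently large absolute constant. For $|S|\leq2s$ put
$w_S=\kappa\,\widehat w(\Phi_S\omega/\kappa)$. Among the sets $S_0$ with $|S_0|\leq s$, take the
first, in some fixed order, that minimizes the diameter of
\begin{equation}\label{diam}
\{w_S:\ S\supset S_0,\ |S|\leq2s\},
\end{equation}
and set $\widetilde w=w_{S_0}$. This way of comparing nested subsets is borrowed from secure state
estimation \cite{CWH}.

\begin{theorem}\label{up}
The estimate $\widetilde w$ depends only on the contrasts (\ref{contrasts}), and
$\Risk_\epsilon[\widetilde w]\leq3\kappa\,\Risk_\epsilon[\widehat w]$.
\end{theorem}
\proof Let $R=\Risk_\epsilon[\widehat w]<\infty$. Fix $x\in\cX$, an $s$-sparse $\nu$, and
$\xi\sim\SG(\sigma)$. Let $S_*$ be the set of groups that meet the support of $\nu$, so that
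$|S_*|\leq s$. All sets $S$ below have at most $2s$ elements.

\paragraph{1$^o$.} Since $x/\kappa\in\cX$ and $P\nu/\kappa$ is $s$-sparse, the set
\[
\cA=\big\{z:\ \|\widehat w(Ax/\kappa+P\nu/\kappa+z)-Bx/\kappa\|\leq R\big\}
\]
satisfies the premise of Proposition \ref{tolerate}. By (\ref{mean}), for $S\supset S_*$ the
inclusion $\Phi_S\xi/\kappa\in\cA$ means exactly that $\|w_S-Bx\|\leq\kappa R$. Note that $\cA$
does not depend on $S$.

\paragraph{2$^o$.} Let $S(\xi)$ be the first $S\supset S_*$ with $\Phi_S\xi/\kappa\notin\cA$, and
let $S(\xi)=\emptyset$ if there is none. Put $\eta=\Phi_{S(\xi)}\xi/\kappa$. For a unit vector $h$,
\[
\kappa|h^T\eta|\leq|h^T\Phi_\emptyset\xi|+\max_S|h^T(\Phi_S-\Phi_\emptyset)\xi|.
\]
There are at most $(ek/(2s))^{2s}$ sets $S$. Thus (\ref{max}) and (\ref{norms}) give
\[
\kappa\|\eta\|_\psi\leq C\sigma\Big(1+\sqrt{s/k}\,\sqrt{s\ln(k/s)}\Big),
\]
so that $\|\eta\|_\psi\leq\sigma/2$ when $C_0$ is large enough. By Proposition \ref{tolerate},
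$\Prob\{\eta\notin\cA\}\leq\epsilon$. Hence, with probability at least $1-\epsilon$,
\begin{equation}\label{good}
\|w_S-Bx\|\leq\kappa R\quad\hbox{for all }S\supset S_*.
\end{equation}

\paragraph{3$^o$.} Under (\ref{good}), the diameter of (\ref{diam}) is at most $2\kappa R$ for
$S_*$, and therefore also for the selected $S_0$. With $S=S_0\cup S_*$ we obtain
\[
\|\widetilde w-Bx\|\leq\|w_{S_0}-w_S\|+\|w_S-Bx\|\leq3\kappa R.
\]
\qed

\subsection{Putting things together}
\begin{theorem}\label{main}
In the situation of Section \ref{problem}, let $\Psi=1+s\sqrt{(p/I)\ln(I/(ps))}$. For all
$p,s\geq1$ and $I\geq32ps$,
\[
\frac{c\,\Psi}{\sqrt{\ln(1/\epsilon)}}\leq\Price(p,s,I)\leq C\,\Psi.
\]
In particular, $\Price(p,s,I)\leq C$ when $I\geq32ps^2\ln(es)$. Conversely, for every $I$, if
$\Price(p,s,I)\leq\gamma<\infty$, then $I\geq c'ps^2\ln(es)$, where $c'>0$ depends only on $\gamma$
and $\epsilon$.
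\end{theorem}
\proof The upper bound is Theorem \ref{up} with $k=\lfloor I/(2p)\rfloor$. For $s\geq3$ the lower
bound follows from Theorem \ref{low} and Proposition \ref{full}. For $s\leq2$ it holds because
$\Psi\leq2$. The second claim follows by substitution, since $\ln(u)/u$ decreases for $u\geq e$.

For the converse, put $u=\max[32,I/(ps)]$. The price does not increase with $I$, so the lower bound
gives $u\geq c''s\ln u$ with $c''=c''(\gamma,\epsilon)>0$. Using first $u\geq c''s$ to bound $\ln u$
from below, we get $u\geq c'''s\ln(es)$ with $c'''=c'''(\gamma,\epsilon)>0$. This proves the claim
when $I\geq32ps$. Otherwise it shows that $s$ is bounded, and it suffices to check that $I\geq p$.
Let $\sigma=0$, $B=\Id$, let $\cX$ be a ball, and let every coordinate of $x$ be observed $2s+1$
times. Then $\RiskOpt=0$, whereas $\RiskOpt_I>0$ for $I<p$. \qed

\section{Gaussian noise}\label{gauss}
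The proof of Theorem \ref{low} uses a noise distribution adapted to the contrasts. We now show that
the factor $ps^2$ does not depend on this freedom. The {\em Gaussian $\epsilon$-risk} is defined as
in Section \ref{problem}, with $\SG(\sigma)$ replaced by the single distribution
$\cN(0,\sigma^2\Id)$, $\sigma>0$. In this section estimates may be randomized; the contrasts remain
deterministic.

\subsection{Lower bound}
\begin{theorem}\label{glow}
In the example of Section \ref{example}, let $I\geq p$ and $t=ps^2/I$. Every estimate with $I$
contrasts has Gaussian $\epsilon$-risk at least $c\sqrt{t/(n\ln(2+t))}$. This is at least
$c_\epsilon\sqrt{t/\ln(2+t)}$ times the Gaussian minimax $\epsilon$-risk.
\end{theorem}
For contrasts that are block means, this is the rate found by Kotekal and Gao \cite{KG} for a
Gaussian location with deterministic outliers. To cover arbitrary contrasts we combine moment
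matching, in the manner of \cite{LNS}, with an interpolation between Poisson priors.

\medskip
\proof We use the construction of {\bf B}. Discard the zero vectors among the $h_i$, and put
$v_i=h_i/\|h_i\|_2$,
\[
\ell=\lceil\ln(2+s^2/k)\rceil,\qquad\theta=\frac{s'}{30\sqrt{\ell nk}}\leq1.
\]
\paragraph{1$^o$.} By Bernstein's inequality, a polynomial $Q$ of degree at most $\ell$ satisfies
$|Q'(0)|\leq3\sqrt\ell\,\max\{|Q(a)|:|a|\leq\sqrt\ell/3\}$. By the Hahn--Banach theorem, there is a
signed measure $\mu=\mu_0-\mu_1$ on this segment, with $\mu_0,\mu_1\geq0$ of total mass at most
$3\sqrt\ell$, such that $\int Q\,d\mu=Q'(0)$ for all these polynomials. Its moments
$M_d=\int a^d\mu(da)$ vanish for $d\leq\ell$, except for $M_1=1$. Since $d!\geq(\ell/e)^d$ for
$d>\ell$,
\begin{equation}\label{tail}
\sum_{d>\ell}\frac{M_d^2}{d!}\leq9\ell\sum_{d>\ell}(e/9)^d\leq\tfrac92\,\ell\,3^{-\ell}.
\end{equation}

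\paragraph{2$^o$.} Under hypothesis $\chi\in\{0,1\}$, the signal is $x^\chi$, and the nuisance is
$\nu^\chi$ plus a random part. To generate it, draw independently for each $i$ a Poisson process
with intensity $\theta\|h_i\|_2\mu_\chi$. For each of its points $a$, add $a/\|h_i\|_2$ to the
$i$-th weak observation of block $j$; this adds $av_i$ to $G^T\omega$. By (\ref{rows}),
$\sum_i\|h_i\|_2\leq\sqrt{nk}$, so the expected number of points is at most $s'/10$. Hence the
nuisance is $s$-sparse with probability at least $9/10$.

\paragraph{3$^o$.} Let $\varphi$ be the standard Gaussian density. Under hypothesis $\chi$, the
vector $G^T(\omega-y^0)$ has density $f_\chi=\varphi*P_\chi$. Here $P_u$, $0\leq u\leq1$, is the
distribution of $u\theta\sum_ih_i$ plus the above compound Poisson vector, generated with
$(1-u)\mu_0+u\mu_1$ in the role of $\mu_\chi$. The characteristic function of $P_u$ is the
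exponential of an affine function of $u$. Differentiating it in $u$, we get
$f_1-f_0=\int_0^1g*P_u\,du$, where
\[
g(z)=\theta\sum_i\|h_i\|_2\Big[(v_i^Tz)\varphi(z)-\int\big(\varphi(z-av_i)-\varphi(z)\big)\mu(da)\Big].
\]
In particular, $\|f_1-f_0\|_{L_1}^2\leq\|g\|_{L_1}^2\leq\int g^2/\varphi$.

For unit vectors $v,v'$, the Hermite polynomials $H_d$ satisfy
\[
\frac{\varphi(z-av)}{\varphi(z)}=\sum_d\frac{a^d}{d!}H_d(v^Tz),\qquad
\int H_d(v^Tz)H_{d'}(v'^Tz)\varphi(z)dz=d!\,(v^Tv')^d\,1_{\{d=d'\}}.
\]
The terms of $g/\varphi$ of degree at most $\ell$ cancel, and therefore
\[
\int g^2/\varphi=\theta^2\sum_{d>\ell}\frac{M_d^2}{d!}\sum_{i,l}\|h_i\|_2\|h_l\|_2(v_i^Tv_l)^d.
\]
As $d\geq2$, the inner sum is at most the squared Frobenius norm of
$Z=\sum_i\|h_i\|_2v_iv_i^T$. By (\ref{rows}),
\[
\|Z\|_F^2=\sum_iv_i^TZh_i\leq\sqrt n\Big(\sum_i\|Zh_i\|_2^2\Big)^{1/2}\leq\sqrt n\,\|Z\|_F,
\]
that is, $\|Z\|_F^2\leq n$. Together with (\ref{tail}) and $3^\ell\geq s^2/k$, this gives
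$\|f_1-f_0\|_{L_1}\leq1/14$.

\paragraph{4$^o$.} The two error probabilities of any test between the hypotheses thus sum to at
least $27/28$. An estimate with risk less than $\theta/2$ would give a test for which this sum is
at most $2(\epsilon+1/10)\leq0.7$. Hence the risk is at least $\theta/2$, which is the first claim.
The second follows from Proposition \ref{full}. \qed

\subsection{Upper bound}
\begin{proposition}\label{gup}
In the situation of Section \ref{problem}, let $k\geq64s$, and let $\widehat w$ have Gaussian
$\epsilon$-risk $R$. There is a randomized estimate, based on the at most $2pk$ contrasts
(\ref{contrasts}), with Gaussian $2\epsilon$-risk at most $\kappa R$, where
$\kappa=C_\epsilon\big(1+s\sqrt{\ln(2m)/k}\big)$.
\end{proposition}
\proof Draw $\zeta\sim\cN(0,\sigma^2\Id)$. The vectors $\omega^\pm=\omega\pm\zeta$ are independent
observations with noise covariance $2\sigma^2\Id$, and their contrasts are available to us. We use
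$\omega^+$ to locate the large outliers and $\omega^-$ to estimate.

The block vector $Y=(U^T\Pi_jW\omega^+)_{j\leq k}$ is the sum of three terms: an element of the
subspace $F=\{(\Sigma_jy)_{j\leq k}\}$, the vector $z=(U^T\Pi_jW\nu)_{j\leq k}$, and Gaussian noise
with covariance $\preceq(8\sigma^2/k)\Id$. By (\ref{groups}), $\|\Sigma_jy\|_2\leq4\|y\|_2/k$ and
$\sum_j\|\Sigma_jy\|_2^2\geq\|y\|_2^2/k$. So any $2s$ blocks carry at most the fraction
$32s/k\leq1/2$ of the squared norm of an element of $F$. If $Q$ is the orthogonal projector onto
$F^\perp$, it follows that $\|Qd\|_2^2\geq\|d\|_2^2/2$ for all $d$ with at most $2s$ nonzero
blocks.

Let $\widehat z$ minimize $\|Q(Y-z')\|_2$ over the vectors $z'$ generated by $s$-sparse nuisances.
The vector $Q(\widehat z-z)$ lies in one of at most $m^s$ fixed subspaces of dimension at most
$2s$. Comparing $\widehat z$ with $z$, we see that its norm is at most twice the norm of the
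projection of the noise onto that subspace. By the union bound, with probability at least
$1-\epsilon/2$,
\begin{equation}\label{pilot}
\|\widehat z-z\|_2\leq C\sigma\sqrt{s\ln(2m/\epsilon)/k}.
\end{equation}
Let $S$ be the set of nonzero blocks of $\widehat z$. Given $\omega^+$, the vector $\Phi_S\omega^-$
is Gaussian. By (\ref{norms}) its covariance is $\preceq8\sigma^2\Id$, and its mean is
$Ax+P\nu+b$, where
\[
b=(\Id-P)U(\Id-\Sigma_S)^{-1}\sum_{j\notin S}z_j,\qquad\|b\|_2\leq2\sqrt s\,\|\widehat z-z\|_2.
\]
Take $C_\epsilon\geq3$, and add independent Gaussian noise to raise the covariance to
$\kappa^2\sigma^2\Id$. Call the result $\omega'$. Its conditional distribution is within total
variation distance $\|b\|_2/(\kappa\sigma)$ of $\cN(Ax+P\nu,\kappa^2\sigma^2\Id)$. Under
(\ref{pilot}), this distance is at most $\epsilon/2$ if $C_\epsilon$ is large enough. Therefore
$\kappa\,\widehat w(\omega'/\kappa)$ is within $\kappa R$ of $Bx$ with probability at least
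$1-2\epsilon$. \qed

Thus, for Gaussian noise, order $ps^2$ contrasts are necessary, and order $ps^2\ln(2m)$ are
sufficient in the sense of Proposition \ref{gup}. We do not know whether the logarithm is needed.

\section{Other nuisances}\label{other}
Two examples show why the upper bound was stated for model (\ref{obs}) only. As before, we may
assume that $G$ has orthonormal columns.

\paragraph{Sparse nuisance with a general matrix.} Here no bound in terms of $p$ and $s$ is
possible. Let $\omega=Ax+N\nu+\xi\in\bR^{n+1}$ with $p=s=\sigma=1$, $B=1$,
$\cX=[-\sqrt n,\sqrt n]$, and
\[
A=e_0,\qquad N=[e_0+e_1,\dots,e_0+e_n].
\]
Subtracting from $\omega_0$ the largest in magnitude of the other entries gives an error of at most
$4\|\xi\|_\infty$. Thus $\RiskOpt\leq C\sqrt{\ln(n/\epsilon)}$. With $I$ contrasts, there is
$j\geq1$ such that $\|G^Te_j\|_2^2\leq I/n$. For $\theta=\frac12\sqrt{n/I}$, the pairs
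$(x,\nu)=(\theta,0)$ and $(0,\theta e_j)$ give means of $G^T\omega$ at distance at most $1/2$. Under
Gaussian noise the corresponding distributions are within total variation distance $1/5$, so
$\RiskOpt_I\geq\frac14\sqrt{n/I}$.

\paragraph{$\ell_1$-bounded nuisance.} This is the simplest co-ellitopic nuisance of
\cite[Section 2]{BJN}. Here no bound polynomial in $p$ is possible. Let the rows of $A$ be the
$m=2^p$ vectors $a\in\{\pm1\}^p$, and let $\nu$ in (\ref{obs}) satisfy $\|\nu\|_1\leq m$. Take
$\sigma=0$, $B=\Id$, the Euclidean norm, and $\cX=\{x:\|x\|_2\leq\sqrt p\}$. Khintchine's inequality
gives $\|Ax\|_1\geq m\|x\|_2/\sqrt2$, whence $\RiskOpt\leq2\sqrt2$.

Equip the space of values of $G^T\omega$ with the norm $|\cdot|$ whose unit ball is
$\{G^T\nu:\|\nu\|_1\leq m\}$. The function $F(a)=mG^Te_a$ on the cube has $|F|\leq1$, and its linear
part is
\[
x\mapsto\bE_a[(a^Tx)F(a)]=G^TAx.
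\]
Pisier's inequality (see \cite[Chapter 14]{MS}) states that, for functions on the cube with values
in a normed space of dimension at most $I$, taking the linear part increases the $L_2$-norm by at
most a factor $K=C\ln(2I)\geq1$. Hence $|G^TAx|\leq K$ for some $x\in\{\pm1\}^p$. The contrasts
cannot distinguish the signal $x/K$ from $0$, so $\RiskOpt_I\geq\sqrt p/(2K)$. A bounded price
therefore requires $\ln(2I)$ to be at least of order $\sqrt p$.

\appendix
\section{Proof of Proposition \ref{sparse}}\label{app}
We thin the family $(h_i)$ repeatedly, changing the sampling probabilities at each step. This
scheme follows Talagrand \cite{Tal}. For the use of factorization in choosing which vectors to
keep, see \cite{Tropp}. We need the $\pi/2$ theorem of Grothendieck and Nesterov \cite{Nes}: for
every matrix $Q\succeq0$ there is a diagonal matrix $D\succeq Q$ with
${\rm Tr}\,D\leq\frac\pi2\max\{u^TQu:u_i=\pm1\}$.

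For a finite family of vectors $(z_i)$, its {\em size} is the number of nonzero vectors, its
{\em mass} is $\sum_i\|z_i\|_2$, and its {\em width} is
\[
\max_{\|h\|_2\leq1}\sum_i|h^Tz_i|=\max_{u_i=\pm1}\Big\|\sum_iu_iz_i\Big\|_2.
\]
\begin{proposition}\label{step}
Let $(z_i)$ have size, mass and width at most $L$, $M$ and $b$, and let $1\leq L'\leq L$. There are
random coefficients $a_i\geq0$, taking finitely many values, such that $(a_iz_i)$ always has size,
mass and width at most
\[
L',\qquad M+CM/\sqrt{L'},\qquad b+CM/\sqrt{L'},
\]
and
\[
\Big\|\sum_i(1-a_i)z_i\Big\|_\psi\leq\frac{Cb}{L'}\sqrt{\frac L{\ln(eL/L')}}.
\]
\end{proposition}
\proof Discard the zero vectors. The $\pi/2$ theorem, applied to the Gram matrix of the family,
gives $d_i>0$ such that
\begin{equation}\label{fact}
\sum_id_i\leq2b^2,\qquad\sum_i(h^Tz_i)^2/d_i\leq\|h\|_2^2\quad\forall h.
\end{equation}
Put
\[
\rho=\frac{L'}{24L},\qquad
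\rho_i=\min\Big\{1,\ \rho\max\Big[1,\frac{Ld_i}{2b^2},\frac{L\|z_i\|_2}M\Big]\Big\},
\]
and let $a_i=\delta_i/\rho_i$, where $\delta_i$ are independent Bernoulli variables with means
$\rho_i$. Below, $\sum'$ runs over the indices with $\rho_i<1$; for the other indices $a_i=1$.

\paragraph{1$^o$.} With $\lambda_i=\ln(e/\rho_i)$ we have
$\bE e^{\lambda_i(\delta_i-\rho_i)^2}\leq\rho_ie^{\lambda_i}+e^{\lambda_i\rho_i^2}\leq2e$, so that
$\|\delta_i-\rho_i\|_\psi^2\leq3/\lambda_i$. The function $u\ln(e/u)$ increases on $(0,1]$. Hence,
when $\rho_i<1$,
\[
\rho_i^2\lambda_i\geq\rho_i\,\rho\ln(e/\rho)\geq\frac{Ld_i}{2b^2}\,\rho^2\ln(e/\rho).
\]
By (\ref{sum}) and (\ref{fact}), for a unit vector $h$,
\[
\Big\|\sum_i(1-a_i)h^Tz_i\Big\|_\psi^2\leq C{\sum_i}'\frac{(h^Tz_i)^2}{\rho_i^2\lambda_i}
\leq\frac{Cb^2}{L\rho^2\ln(e/\rho)}.
\]
This is the required bound on the $\psi$-norm.

\paragraph{2$^o$.} The expected size is $\sum_i\rho_i\leq3L\rho=L'/8$. Next, let
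\[
V={\sum_i}'\|z_i\|_2^2/\rho_i\leq M^2/(L\rho)=24M^2/L'.
\]
The expected absolute change of the mass is at most $\sqrt V$. By the symmetrization and
contraction inequalities \cite[Lemma 6.3 and Theorem 4.12]{LT}, the expected absolute change of the
width is at most
\[
\bE\max_{\|h\|_2\leq1}\Big|{\sum_i}'(a_i-1)|h^Tz_i|\Big|
\leq4\,\bE\Big\|{\sum_i}'u_ia_iz_i\Big\|_2\leq4\sqrt V,
\]
where $u_i$ are independent random signs. By Markov's inequality, for $C$ large enough each of the
bounds on size, mass and width fails with probability at most $1/8$. We condition on the event that
all three hold. This increases the bound of 1$^o$ by at most the factor $\sqrt2$. \qed

\noindent{\bf Proof of Proposition \ref{sparse}.} By (\ref{rows}) and the Cauchy--Schwarz
inequality, the family $(h_i)$ has mass at most $\sqrt{nk}$ and width at most $\sqrt n$. Choose
$J\geq0$ with $2^Jk\geq n$. Apply Proposition \ref{step} successively with
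$(L,L')=(2^{j+1}k,2^jk)$, $j=J-1,\dots,0$, each time conditionally on the previous steps.
Throughout this process the mass is at most
\[
\sqrt{nk}\prod_{j\geq0}\big(1+C(2^jk)^{-1/2}\big)\leq C\sqrt{nk},
\]
and the width is at most $\sqrt n+C\sqrt{nk}\sum_{j\geq0}(2^jk)^{-1/2}\leq C\sqrt n$. Step $j$
changes the sum of the family by a vector of $\psi$-norm at most $C\sqrt{n/(2^jk)}$. This bound
holds conditionally on the previous steps, and therefore also unconditionally. These bounds add up
to at most $C\sqrt{n/k}$.

Finally, apply Proposition \ref{step} with $(L,L')=(k,s')$. We get a family $(a_ih_i)$ of size at
most $s'$, and we set $a_i=0$ when $h_i=0$. By the triangle inequality,
\[
\Big\|\sum_i(1-a_i)h_i\Big\|_\psi\leq C\sqrt{\frac nk}+\frac C{s'}\sqrt{\frac{nk}{\ln(ek/s')}}.
\]
Since $\ln(eu)\leq u^2$ for $u=k/s'\geq1$, the first term is at most a constant multiple of the
second. \qed

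\end{document}
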